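# A Brenier Theorem for Coupled Optimal Transport, with the Sharp Uniqueness Threshold $\beta\asymp\alpha^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled optimal transport (OT) model of Gu, Sun, and Xu optimizes a transport plan together with an elastic, landmark-guided deformation. However, the model is nonconvex and its deformation may fold or degenerate, so classical theory does not say whether it determines a transport map. This paper answers that question for quadratic costs. For a bounded source density and an arbitrary target, we prove that the plan of every local minimizer is induced by a map, for every coupling weight $\alpha$ and elastic weight $\beta>0$. We then locate the threshold for uniqueness on smooth clamped domains, for source densities that are also bounded below. If $\beta\geqslant C\alpha^3$, the minimizer is unique for every target, and alternating minimization reaches it from any initialization with contraction factor $O(\sqrt{\alpha^3/\beta})$. If $\beta\leqslant c\alpha^3$, the dimension is at least two, and the density is continuous, then one isolated landmark forces nonuniqueness for some smooth positive target. The convergence proof rests on a linear bound for a squared weak error of a plan by its excess cost, which requires no regularity of the Brenier map.

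## 1. Introduction

Brenier's theorem [2] states that quadratic optimal transport (OT) from a density has exactly one solution, and that this solution is a map. Many applications optimize a transformation of the source along with the plan. Examples include shape matching [17], diffeomorphic registration [10], cost-regularized OT [18], and Wasserstein alignment [15]. Gu, Sun, and Xu [12] recently introduced a model of this type, called coupled OT, in which the transformation is a Sobolev field guided by landmarks and regularized by linear elasticity. They prove that minimizers exist, and that a discrete entropy-regularized iteration converges to a critical point. They also point out that minimizers need not be unique. Their purpose is to recover a transport map, so it is natural to ask whether Brenier's theorem survives the coupling.

Previous results do not settle this. The plan in coupled OT is optimal for a cost $-S(x)\cdot y$, where the map $S$ is unknown and may have a singular Jacobian. For a general $S$, such a cost need not admit an optimal map [4, 8]. For linear $S$, which arises in the inner product Gromov–Wasserstein problem, an optimal map was constructed by Dumont, Lacombe, and Vialard [9]; see also [18, 20]. Maps can also be enforced by a regularizer that is infinite on plans that split mass [5], but the coupled OT energy has no such term. Less is known about uniqueness. Pal, Sen, and Wong [15, Proposition 2.3] obtain it when the penalty is a function of the deformed measure that is strictly convex along generalized geodesics, and they list natural sufficient conditions as an open problem. An elastic energy is not a function of the deformed measure. Finally, a contraction argument would require Lipschitz dependence of the plan on $S$. The excess cost controls the squared $L^2$ error of a plan linearly when the Brenier map is Lipschitz [11, 13]. For general bounded targets the known bound, due to Mérigot, is a square root; see Ruan [16] for this bound and its sharp extensions.

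In this paper, we show that the existence part of Brenier's theorem always survives, and that the uniqueness part survives exactly down to $\beta\asymp\alpha^3$. Theorem 2.2 proves that minimizing plans never split mass. This is an effect of joint minimality, since it can fail for pairs that are optimal in each variable separately. Theorem 3.4 proves uniqueness and global linear convergence for $\beta\geqslant C\alpha^3$, uniformly over all targets and without entropic regularization. Its main tool, Proposition 3.2, restores linear control of the squared error by measuring it in a negative Sobolev norm. Theorem 4.3 proves that the exponent $3$ cannot be improved for any continuous source density with an isolated landmark. For two-point targets the model becomes a convex maximization over rearrangements, and our use of second-order perturbations is in the spirit of [3, 7, 14].

**Notations.** We write $\mathcal P(\overline\Omega)$ for the probability measures on $\overline\Omega$, with narrow convergence, and $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$. A plan $\pi$ has conditional laws $\pi_x$ and barycentric projection $b_\pi(x)=\int y\,{\rm d}\pi_x(y)$. We set $\langle v,v'\rangle_\mu=\int v\cdot v'\,{\rm d}\mu$. The norms $\|\cdot\|_q$ refer to Lebesgue measure, and $1_E$ is the characteristic function of $E$. Functions in $H_0^1(\Omega)$ are extended by zero.

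## 2. Transport maps in the coupled OT model

We begin with the facts needed from classical OT. We then rewrite the coupled model and prove that its minimizing plans are maps.

### 2.1. Background

Let $\Omega\subset\mathbb R^p$ be a bounded connected Lipschitz domain of diameter $D$. Throughout, $\mu=f\,{\rm d}x$ is a probability measure on $\Omega$ with $f\leqslant f_+<\infty$, and $\nu\in\mathcal P(\overline\Omega)$. For $S\in L^2(\mu;\mathbb R^p)$, let
$$
\mathcal M(S)=\max_{\pi\in\Pi(\mu,\nu)}\langle S,b_\pi\rangle_\mu .
$$
Every $\widehat\pi\in\Pi(S_\#\mu,\nu)$ lifts to a plan in $\Pi(\mu,\nu)$ by setting $\pi_x=\widehat\pi_{S(x)}$. Hence $\pi$ attains $\mathcal M(S)$ if and only if its image under $(x,y)\mapsto(S(x),y)$ is optimal for the quadratic cost. By the standard optimality criterion [19, Chapter 2], for such a plan there is a convex function $\psi:\mathbb R^p\to\mathbb R$, with all subgradients in the convex hull of $\overline\Omega$, such that
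$$
y\in\partial\psi(S(x))\quad\text{for }\pi\text{-a.e. }(x,y).\tag{2.1}
$$

### 2.2. Coupled OT model

Let $\Gamma_D\subset\partial\Omega$ have positive surface measure, and let $\mathcal U$ be the space of $u\in H^1(\Omega;\mathbb R^p)$ vanishing on $\Gamma_D$. Fix landmark pairs $(x_i,y_i)\in\Omega^2$, weights $w_i>0$, and a radius $r>0$. Let $A_r^i(u)$ be the average of $u$ over the window $B_r(x_i)\cap\Omega$. The landmark energy is
$$
\Lambda(u)=\sum_{i=1}^m w_i\,\rho\big(A_r^i(u)-(y_i-x_i)\big),
$$
where $\rho:\mathbb R^p\to[0,\infty]$ is lower semicontinuous and $\Lambda\not\equiv\infty$. With $\varepsilon(u)=\frac12(\nabla u+\nabla u^\top)$, the elastic form and its differential operator are
$$
\mathfrak a(u,v)=\int\big[\varepsilon(u):\varepsilon(v)+(\nabla\cdot u)(\nabla\cdot v)\big]{\rm d}x,
\qquad Lu=-\tfrac12\Delta u-\tfrac32\nabla(\nabla\cdot u).
$$
For $\alpha\in(0,1]$ and $\beta>0$, the quadratic model of [12] minimizes
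$$
\mathcal F(\pi,u)=\int\big[(1-\alpha)|x-y|^2+\alpha|x+u(x)-y|^2\big]{\rm d}\pi+\frac\beta2\mathfrak a(u,u)+\Lambda(u)
$$
over $\Pi(\mu,\nu)\times\mathcal U$. We include the endpoint $\alpha=1$, which is elastic registration with a Wasserstein data term. Set
$$
S_u={\rm Id}+\alpha u,\qquad \lambda=\sqrt{\beta/(2\alpha)},\qquad \|u\|_\lambda^2=\langle u,u\rangle_\mu+\lambda^2\mathfrak a(u,u).
$$
Expanding the squares gives
$$
\mathcal F(\pi,u)=\int|x|^2{\rm d}\mu+\int|y|^2{\rm d}\nu-2\langle S_u,b_\pi\rangle_\mu+2\alpha\langle u,{\rm Id}\rangle_\mu+\alpha\|u\|_\lambda^2+\Lambda(u).\tag{2.2}
$$
We call $\pi$ *optimal for $u$* if it attains $\mathcal M(S_u)$. As in [12, Proposition 2.1],
$$
\mathcal J(u):=\min_\pi\mathcal F(\pi,u)=W_2^2\big((S_u)_\#\mu,\nu\big)+\alpha(1-\alpha)\langle u,u\rangle_\mu+\frac\beta2\mathfrak a(u,u)+\Lambda(u).\tag{2.3}
$$
Korn's inequality and Rellich's theorem show that $\mathcal J$, and hence $\mathcal F$, has a minimizer; see [12, Theorem 2.2]. A *local minimizer* is a pair of finite energy that minimizes $\mathcal F$ in a neighborhood for the total variation norm in $\pi$ and the $H^1$ norm in $u$.

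**Proposition 2.1.** *Let $u$ be a local minimizer of $\mathcal F(\pi,\cdot)$ with finite energy. Then*
$$
\lambda^2Lu+fu=f(b_\pi-{\rm Id})+F\quad\text{in }\Omega,\tag{2.4}
$$
*where $F$ belongs to the finite-dimensional space $\mathcal V=\{\sum_iF_i1_{B_r(x_i)\cap\Omega}:F_i\in\mathbb R^p\}$. If $\pi'\in\Pi(\mu,\nu)$, and $\phi\in\mathcal U$ satisfies $A_r^i(\phi)=0$ for all $i$, then*
$$
\mathcal F(\pi',u+\phi)-\mathcal F(\pi,u)=2\langle S_u+\alpha\phi,\,b_\pi-b_{\pi'}\rangle_\mu+\alpha\|\phi\|_\lambda^2.\tag{2.5}
$$
*For $\rho=|\cdot|^2$, (2.5) holds for all $\phi\in\mathcal U$ after adding $\sum_iw_i|A_r^i(\phi)|^2$ on the right, and one can take*
$$
F_i=\frac{w_i}{\alpha|B_r(x_i)\cap\Omega|}\big(y_i-x_i-A_r^i(u)\big).\tag{2.6}
$$

*Proof.* In both cases $t\mapsto\mathcal F(\pi,u+t\phi)$ is a quadratic polynomial with a local minimum at $0$, so its linear coefficient vanishes. Together with (2.2), this gives (2.5) and its variant. A linear functional that vanishes on the common kernel of the $A_r^i$ is a combination of their components, which gives (2.4). For quadratic $\rho$, differentiating $\Lambda$ gives (2.6). $\square$

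The cross term between $\phi$ and $b_\pi-b_{\pi'}$ in (2.5) is invisible when one variable is changed at a time. Both Theorem 2.2 and Theorem 4.3 exploit it.

### 2.3. Theoretical properties

**Theorem 2.2.** *If $(\pi,u)$ is a local minimizer of $\mathcal F$, then $\pi=({\rm Id},T)_\#\mu$ for a Borel map $T$. If $(\pi,u)$ is a global minimizer, then $\pi$ is the only plan optimal for $u$, and $T=\widehat T\circ S_u$ for an optimal transport map $\widehat T$ from $(S_u)_\#\mu$ to $\nu$.*

*Proof.* Write $S=S_u$. Since $\mathcal F(\cdot,u)$ is affine, $\pi$ is optimal for $u$, and (2.1) holds. The functions $f$, $b_\pi$, and $F$ in (2.4) are bounded. Interior $L^q$ estimates for $L$ [1] and Sobolev embedding therefore give $u\in W^{2,q}_{\rm loc}$ for every $q<\infty$. In particular, $S\in C^1(\Omega)$, and $\nabla S$ is differentiable almost everywhere.

*Step 1: a point where mass splits.* Suppose that $\pi$ is not induced by a map. Countably many half-spaces separate the points of $\mathbb R^p$. Hence there are an open half-space $Y$, a number $\sigma>0$, and a set $E\subset\Omega$ with $|E|>0$, such that
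$$
f(x)\pi_x(Y)\geqslant\sigma,\qquad f(x)\pi_x(Y^c)\geqslant\sigma\qquad(x\in E).
$$
Let $\pi_x^+$ and $\pi_x^-$ be $\pi_x$ conditioned on $Y$ and $Y^c$, with means $b^+(x)\in Y$ and $b^-(x)\in Y^c$. By Lusin's theorem, we may assume that $b^\pm$ are continuous on $E$.

By (2.1), $\psi$ is not differentiable at $S(x)$ for a.e. $x\in E$. The nondifferentiability set of $\psi$ is null, and $S$ is a local diffeomorphism on $\{\det\nabla S\ne0\}$. Thus $\det\nabla S=0$ a.e. on $E$.

Choose a density point $x_0\in E$, outside all the spheres $\partial B_r(x_i)$, at which $\nabla S$ is singular and differentiable. Let $\xi$ be a unit vector in the kernel of $\nabla S(x_0)$, and put $\bar b=b^+(x_0)-b^-(x_0)\neq0$. For some polynomial map $Q$ of degree at most two,
$$
S(x)=Q(x)+o(|x-x_0|^2),\qquad \nabla S(x)\xi=O(|x-x_0|).\tag{2.7}
$$

*Step 2: three exchanges of mass.* For small $h>0$, write $x^n=x+nh\xi$ and
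$$
G_h=\{x\in B_{h/2}(x_0):x^n\in E\text{ for }n=0,\dots,6\}.
$$
Then $|G_h|/|B_{h/2}|\to1$ as $h\to0$. Let $I=\{(0,1),(4,2),(5,6)\}$. These pairs come from the classical Prouhet–Tarry–Escott identities
$$
0+4+5=1+2+6,\qquad 0^2+4^2+5^2=1^2+2^2+6^2.\tag{2.8}
$$
Define
$$
\pi'=\pi+\sigma\sum_{(i,j)\in I}\int_{G_h}(\delta_{x^i}-\delta_{x^j})\otimes(\pi^+_{x^j}-\pi^-_{x^i})\,{\rm d}x .
$$
Both factors have total mass zero, so the marginals are unchanged. The negative terms are $\delta_{x^i}\otimes\pi^-_{x^i}$ and $\delta_{x^j}\otimes\pi^+_{x^j}$. They lie over disjoint translates of $G_h$, and they are dominated by $\pi$ by the choice of $\sigma$. Hence $\pi'\in\Pi(\mu,\nu)$. For any continuous field $W$,
$$
\langle W,b_{\pi'}-b_\pi\rangle_\mu=\sigma\sum_{(i,j)\in I}\int_{G_h}\big(W(x^i)-W(x^j)\big)\cdot\big(b^+(x^j)-b^-(x^i)\big){\rm d}x.\tag{2.9}
$$
The second factor equals $\bar b+o(1)$ uniformly. By (2.7), each difference $S(x^i)-S(x^j)$ is $O(h^2)$. By (2.8), the differences $Q(x^i)-Q(x^j)$ sum to zero, so the three differences of $S$ sum to $o(h^2)$. Therefore
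$$
\langle S,b_{\pi'}-b_\pi\rangle_\mu=o(h^{p+2}).
$$

*Step 3: the response of the deformation.* Take $\zeta\in C_c^\infty(B_{1/2}(0))$ with $\int\zeta=1$. For $\tau>0$, let
$$
\phi(x)=\tau h^2\Big[\zeta\Big(\frac{x-x_0}h\Big)-\zeta\Big(\frac{x-x_0}h-\xi\Big)\Big]\bar b .
$$
This field has integral zero. For small $h$, its support lies entirely inside or entirely outside each window, so $A_r^i(\phi)=0$. We have $\|\phi\|_\lambda^2\leqslant C\tau^2h^{p+2}$ with $C$ independent of $h$ and $\tau$. Moreover, (2.9) gives $\langle\phi,b_{\pi'}-b_\pi\rangle_\mu=(2\sigma\tau|\bar b|^2+o(1))h^{p+2}$. By (2.5),
$$
\mathcal F(\pi',u+\phi)-\mathcal F(\pi,u)\leqslant\alpha h^{p+2}\big(-4\sigma\tau|\bar b|^2+C\tau^2+o(1)\big).
$$
For a small fixed $\tau$, this is negative as $h\to0$, while $(\pi',u+\phi)\to(\pi,u)$. This contradicts local minimality.

*Step 4: global minimizers.* If $(\pi,u)$ is a global minimizer, every plan optimal for $u$ forms a minimizer with $u$, and so is induced by a map. The average of two distinct such plans would not be, so there is only one. Lifting an optimal $\widehat\pi\in\Pi(S_\#\mu,\nu)$ then gives $\widehat\pi_{S(x)}=\delta_{T(x)}$ for $\mu$-a.e. $x$. This is the asserted factorization. $\square$

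Theorem 2.2 places no restriction on the target, the parameters, or the landmark loss, and it covers hard landmark constraints. The next remark shows that the proof has to change both variables at once.

**Remark 2.3.** A pair that is optimal in each variable separately can split mass. Take $\Omega=(-1,1)$, $\Gamma_D=\partial\Omega$, $f=\alpha=\frac12$, $\nu=\frac12(\delta_{-1/2}+\delta_{1/2})$, $\rho=|\cdot|^2$, $x_{1,2}=\pm\frac34$, and $r=\frac14$. Let $S$ be odd and vanish on $[-\frac12,\frac12]$. On $[\frac12,1]$, let it solve
$$
8\lambda^2S''=2S-x+\text{const},\qquad S(\tfrac12)=S'(\tfrac12)=0,
$$
with the constant chosen so that $S(1)=1$. For large $\lambda$, the solution is $C^2$-close to $4(x-\frac12)^2$, and hence positive on $(\frac12,1]$.

Let $\pi$ send $x$ to $\frac12\operatorname{sign}x$ if $|x|>\frac12$, and otherwise split $x$ between $\pm\frac12$ with mean $-x$. This plan maximizes $S(x)y$ pointwise, so it is optimal for $u=2(S-{\rm Id})$. Equation (2.4) holds as well. For large $w_1=w_2$, (2.6) defines landmark targets $y_{1,2}\in\Omega$ close to $\mp\frac1{12}$. With these landmarks, $u$ minimizes the convex functional $\mathcal F(\pi,\cdot)$.

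## 3. Computation and uniqueness

This section proves uniqueness by showing that alternating minimization is a contraction. We estimate the two updates separately and then combine the estimates. From now on we assume:

**(A)** $\partial\Omega$ is smooth, $\Gamma_D=\partial\Omega$, $\rho=|\cdot|^2$, and $0<f_-\leqslant f\leqslant f_+$ on $\Omega$.

Constants $c,C>0$ may depend on $\Omega$, $f$, and the landmark data $(x_i,y_i,w_i,r)$. They never depend on $\alpha$, $\beta$, or $\nu$.

### 3.1. Variational splitting

For $b\in L^2(\mu;\mathbb R^p)$, let $U[b]$ be the unique minimizer on $\mathcal U=H_0^1(\Omega;\mathbb R^p)$ of
$$
u\mapsto\alpha\|u\|_\lambda^2-2\alpha\langle u,b-{\rm Id}\rangle_\mu+\Lambda(u).\tag{3.1}
$$
It solves (2.4) and (2.6) with $b$ in place of $b_\pi$. The splitting of [12, Section 3.1], without stabilization terms, reads
$$
\pi^{(k+1)}\text{ is any plan optimal for }u^{(k)},\qquad u^{(k+1)}=U[b_{\pi^{(k+1)}}].\tag{3.2}
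$$
We measure barycentric projections in the dual norm
$$
\|b\|_*=\sup\{\langle\phi,b\rangle_\mu:\phi\in\mathcal U,\ \|\phi\|_\lambda\leqslant1\}.
$$

### 3.2. Alternating iteration

*Updating the transport plan.* The Hessian of a Lipschitz convex function has bounded mass along every line. Related bounds on the oscillation of subgradients underlie the Hölder stability results in [6, 16]. We combine this fact with the one-dimensional Sobolev inequality.

**Lemma 3.1.** *Let $\psi:\mathbb R^p\to\mathbb R$ be convex, with subgradients in a set of diameter at most $D$. Write $\mathcal R(z,v)=\psi(z+v)-\psi(z)-\nabla\psi(z)\cdot v$. Then, for all $\phi\in H^1(\mathbb R^p;\mathbb R^p)$,*
$$
\int_{\mathbb R^p}\mathcal R(z,\phi(z))\,{\rm d}z\leqslant pD\,\|\phi\|_2\|\nabla\phi\|_2 .
$$

*Proof.* First let $p=1$ and $M=\|\phi\|_\infty$. The measure $\psi''$ has mass at most $D$. At each differentiability point $z$, Taylor's formula gives
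$$
\mathcal R(z,\phi(z))\leqslant\int(M-|z-s|)_+\,{\rm d}\psi''(s).
$$
The integral in $z$ is thus at most $DM^2$, and $M^2\leqslant\int|\phi\phi'|\leqslant\|\phi\|_2\|\phi'\|_2$.

For general $p$, convexity gives $\mathcal R(z,\phi)\leqslant\frac1p\sum_j\mathcal R(z,p\phi_j\mathbf e_j)$. Apply the one-dimensional bound to the $j$-th term on almost every line parallel to $\mathbf e_j$. Fubini's theorem and the Cauchy–Schwarz inequality bound the total by $pD\sum_j\|\phi_j\|_2\|\partial_j\phi_j\|_2\leqslant pD\|\phi\|_2\|\nabla\phi\|_2$. $\square$

**Proposition 3.2.** *Let $S:\mathbb R^p\to\mathbb R^p$ be such that $S-{\rm Id}$ is $\frac12$-Lipschitz, and set $K_0=2\cdot3^ppDf_+$. Exactly one plan attains $\mathcal M(S)$, and it is induced by a map $T$. For all $\phi\in H^1(\mathbb R^p;\mathbb R^p)$ and $\pi\in\Pi(\mu,\nu)$,*
$$
0\leqslant\mathcal M(S+\phi)-\langle S+\phi,T\rangle_\mu\leqslant K_0\|\phi\|_2\|\nabla\phi\|_2,\tag{3.3}
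$$
$$
\langle\phi,b_\pi-T\rangle_\mu^2\leqslant4K_0\|\phi\|_2\|\nabla\phi\|_2\,\langle S,T-b_\pi\rangle_\mu .\tag{3.4}
$$

*Proof.* The map $S$ is a bi-Lipschitz bijection of $\mathbb R^p$. Its inverse is $2$-Lipschitz, and $2^{-p}\leqslant|\det\nabla S|\leqslant(3/2)^p$. By (2.1), every maximizing plan is induced by a map $T=\nabla\psi\circ S$, and averaging shows that there is only one.

The Fenchel inequality, which is an equality along $T$, gives for every $\pi$
$$
\langle S+\phi,b_\pi\rangle_\mu\leqslant\int\psi(S+\phi)\,{\rm d}\mu+\int\psi^*{\rm d}\nu=\langle S+\phi,T\rangle_\mu+\int\mathcal R(S,\phi)\,{\rm d}\mu .
$$
Put $\widetilde\phi=\phi\circ S^{-1}$. By a change of variables and Lemma 3.1, the last integral is at most
$$
2^pf_+\,pD\,\|\widetilde\phi\|_2\|\nabla\widetilde\phi\|_2\leqslant K_0\|\phi\|_2\|\nabla\phi\|_2 .
$$
This proves the upper bound in (3.3), and the lower bound holds by the definition of $\mathcal M$. Replacing $\phi$ by $t\phi$ gives
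$$
t\langle\phi,b_\pi-T\rangle_\mu-t^2K_0\|\phi\|_2\|\nabla\phi\|_2\leqslant\langle S,T-b_\pi\rangle_\mu .
$$
Maximizing over $t\in\mathbb R$ yields (3.4). $\square$

Proposition 3.2 does not use (A). For $S={\rm Id}$, the map $T$ is the Brenier map, and $2\langle S,T-b_\pi\rangle_\mu$ is the excess cost of $\pi$. Thus, for every target,
$$
\|f(b_\pi-T)\|_{H^{-1}(\mathbb R^p)}^2\leqslant K_0\Big(\int|x-y|^2{\rm d}\pi-W_2^2(\mu,\nu)\Big).
$$

*Updating the deformation.* Subtracting the optimality conditions of (3.1) shows that $v=U[b]-U[b']$ satisfies $\alpha\|v\|_\lambda^2+\sum_iw_i|A_r^i(v)|^2=\alpha\langle v,b-b'\rangle_\mu$. Hence
$$
\|U[b]-U[b']\|_\lambda\leqslant\|b-b'\|_* .\tag{3.5}
$$
We also need pointwise bounds, which are proved in Appendix A.

**Lemma 3.3.** *Let $b,b'$ take values in the convex hull of $\overline\Omega$. Let $u=U[b]$, and let $F$ be the corresponding force in (2.4). Then $u\in C^1(\overline\Omega)$, and there is a constant $C_1$ with the following properties.*

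1. *$\|u\|_\infty+\min\{\lambda,1\}\|\nabla u\|_\infty\leqslant C_1$ and $\|F\|_\infty\leqslant C_1(1+\lambda^2)$.*
2. *If $\beta\geqslant2$, then $\|\nabla u\|_\infty\leqslant C_1/\beta$.*
3. *If $\lambda\leqslant1$, then $\|U[b]-U[b']\|_\infty\leqslant C_1\|b-b'\|_\infty$.*

For small $\lambda$, the deformation can change by order one across a layer of width $\lambda$. In such a layer, $\nabla S_u$ differs from the identity by order $\alpha/\lambda=\sqrt{2\alpha^3/\beta}$. This ratio is the origin of the threshold.

### 3.3. Convergence

Define
$$
K=\frac{K_0}{\sqrt{2f_-}},\qquad\gamma=\frac{4K\alpha}{\lambda}=4K\sqrt{\frac{2\alpha^3}{\beta}},\qquad\mathcal N(\phi)=\alpha\|\phi\|_\lambda^2+\sum_iw_i|A_r^i(\phi)|^2 .
$$

**Theorem 3.4 (Uniqueness and global linear convergence).** *Assume (A). There is a constant $C_0$ such that, if $\beta\geqslant C_0\alpha^3$, then $\gamma\leqslant\frac12$ and the following hold for every $\nu\in\mathcal P(\overline\Omega)$.*

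1. *$\mathcal F$ has exactly one minimizer $(\pi_\star,u_\star)$, with $\pi_\star=({\rm Id},T_\star)_\#\mu$. No other pair is optimal in each variable separately. The map $S_{u_\star}$ is a $C^1$ diffeomorphism of $\Omega$.*
2. *For every $u^{(0)}\in\mathcal U$ and $k\geqslant1$, the iteration (3.2) satisfies*
$$
\|u^{(k)}-u_\star\|_\lambda\leqslant\|b_{\pi^{(k)}}-T_\star\|_*\leqslant\gamma^k\|u^{(0)}-u_\star\|_\lambda .
$$
*Moreover, $\int|y-T_\star(x)|^2{\rm d}\pi^{(k)}\to0$.*
3. *For every $\phi\in\mathcal U$,*
$$
\tfrac34\,\mathcal N(\phi)\leqslant\mathcal J(u_\star+\phi)-\mathcal J(u_\star)\leqslant\mathcal N(\phi).
$$

*Proof.* Consider the closed set $\mathcal G=\{u\in\mathcal U:\alpha\|\nabla u\|_\infty\leqslant\frac12\}$. We first show that it contains $u=U[b_\pi]$ for every plan $\pi$. If $\alpha\leqslant C_0^{-1/4}$, Lemma 3.3(1) gives
$$
\alpha\|\nabla u\|_\infty\leqslant C_1(\alpha+\alpha/\lambda)\leqslant C_1\big(C_0^{-1/4}+\sqrt{2/C_0}\big).
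$$
Otherwise $\beta\geqslant C_0^{1/4}$, and for $C_0\geqslant16$ Lemma 3.3(2) gives $\alpha\|\nabla u\|_\infty\leqslant C_1C_0^{-1/4}$. We fix $C_0$ so large that both bounds, as well as $4K\sqrt{2/C_0}$, are at most $\frac12$.

For $\phi\in H_0^1$, integration by parts gives $\mathfrak a(\phi,\phi)\geqslant\frac12\|\nabla\phi\|_2^2$. Hence $\|\phi\|_\lambda^2\geqslant\sqrt{2f_-}\,\lambda\|\phi\|_2\|\nabla\phi\|_2$, that is,
$$
K_0\|\phi\|_2\|\nabla\phi\|_2\leqslant\frac K\lambda\|\phi\|_\lambda^2.\tag{3.6}
$$

For $u\in\mathcal G$, let $T[u]$ be the map that Proposition 3.2 associates with $S_u$. Let $u'\in\mathcal U$ be arbitrary, and let $\pi'$ be optimal for $u'$. Then $\langle S_{u'},T[u]-b_{\pi'}\rangle_\mu\leqslant0$, so (3.4) and (3.6) give
$$
\|b_{\pi'}-T[u]\|_*^2\leqslant\frac{4K}\lambda\big\langle S_u-S_{u'},\,T[u]-b_{\pi'}\big\rangle_\mu\leqslant\gamma\,\|u-u'\|_\lambda\,\|b_{\pi'}-T[u]\|_* .
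$$
Together with (3.5), this yields
$$
\big\|U[b_{\pi'}]-U[T[u]]\big\|_\lambda\leqslant\|b_{\pi'}-T[u]\|_*\leqslant\gamma\|u'-u\|_\lambda .\tag{3.7}
$$
Thus $u\mapsto U[T[u]]$ is a contraction of $\mathcal G$. Let $u_\star$ be its fixed point, and put $T_\star=T[u_\star]$.

Taking $u=u_\star$ and $u'=u^{(k-1)}$ in (3.7) proves the rate in part 2. The functions $b_{\pi^{(k)}}$ are bounded, so they converge to $T_\star$ weakly in $L^2(\mu)$. Therefore
$$
\int|y-T_\star(x)|^2{\rm d}\pi^{(k)}=2\langle T_\star,T_\star-b_{\pi^{(k)}}\rangle_\mu\to0 .
$$

Next, apply the quadratic version of (2.5) at $(\pi_\star,u_\star)$ and minimize over $\pi'$. With $S=S_{u_\star}$,
$$
\mathcal J(u_\star+\phi)-\mathcal J(u_\star)=\mathcal N(\phi)-2\big[\mathcal M(S+\alpha\phi)-\langle S+\alpha\phi,T_\star\rangle_\mu\big].
$$
By (3.3) and (3.6), the subtracted term lies between $0$ and $\frac\gamma2\alpha\|\phi\|_\lambda^2$. This proves part 3. It also shows that $u_\star$ is the only minimizer of $\mathcal J$, and its plan is unique by Proposition 3.2.

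A pair that is optimal in each variable is a constant run of (3.2), so it equals $(\pi_\star,u_\star)$ by part 2. Finally, $S$ is a bi-Lipschitz bijection of $\mathbb R^p$ that is $C^1$ in $\Omega$ and fixes every point outside $\Omega$. It is therefore a diffeomorphism of $\Omega$. $\square$

Theorem 3.4 includes atomic targets, for which $T_\star$ is discontinuous. Part 3 also controls the error of discretizing the deformation. If $u_\delta$ minimizes $\mathcal J$ over a finite-element space $\mathcal U_\delta\subset\mathcal U$, then $\mathcal N(u_\delta-u_\star)\leqslant\frac43\min_{v\in\mathcal U_\delta}\mathcal N(v-u_\star)$.

## 4. Sharpness results

We first describe the deformation near a landmark when the target has two atoms. We then move mass from one atom to the other and show that the minimizer must jump. In addition to (A), we assume:

**(B)** $p\geqslant2$. The closure of $B=B_r(x_1)$ lies in $\Omega$ and is disjoint from the closures of the other windows, and $f$ is continuous near $\overline B$.

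### 4.1. Two-point targets

Fix a unit vector $e$ and put $H_{\max}=\max_{\overline\Omega}x\cdot e$. Choose $d_0>0$ and then $d>0$ such that
$$
\max\{x_1\cdot e+r,\ y_1\cdot e\}\leqslant H_{\max}-4d_0,\qquad B_{2d}(y_1)\subset\Omega,\qquad df_+/f_-\leqslant d_0 .
$$
Set $y_0=y_1-de$ and
$$
\kappa=\frac{d}{\alpha|B|/w_1+A_r^1(1/f)} .
$$
Then $\kappa_1\leqslant\kappa\leqslant df_+$, where $\kappa_1>0$ is the value at $\alpha=1$. Fix $s\in(0,d)$ with $C_1s\leqslant\kappa_1/f_+$. The targets
$$
\nu_t=(1-t)\delta_{y_0}+t\delta_{y_0+se},\qquad t\in[0,1],
$$
do not depend on $\alpha$ or $\beta$.

A plan $\pi_\theta\in\Pi(\mu,\nu_t)$ is described by the fraction $\theta:\Omega\to[0,1]$ sent to the second atom, where $\int\theta\,{\rm d}\mu=t$. Its barycentric projection is $y_0+s\theta e$. We write
$$
u_\theta=U[y_0+s\theta e],\qquad H_\theta=S_{u_\theta}\cdot e .
$$
In this section, $o(\cdot)$ refers to the limit $\lambda/\alpha\to0$, uniformly in $\alpha$, $\theta$, and $x$. Put $\ell=\sqrt{\alpha\lambda}$, so that $\lambda=o(\ell)$ and $\ell=o(\alpha)$. Let $B^+$ be the closed ball of radius $r+2\ell$ about $x_1$.

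**Lemma 4.1.** *Suppose that $\theta=0$ a.e. on $B^+$, and let $a=\max_{B^+}H_\theta$. Then $a\leqslant H_{\max}-3d_0+o(1)$, and $H_\theta\geqslant a-o(\alpha)$ on some ball $B_\lambda(z)\subset B$.*

*Proof.* Let $v=v_\theta={\rm Id}+u_\theta-y_0$. For small $\ell$, equations (2.4) and (2.6) give
$$
\lambda^2Lv+fv=F_11_B\ \text{ in the interior of }B^+,\qquad\frac{\alpha|B|}{w_1}F_1=de-A_r^1(v).\tag{4.1}
$$
By Lemma 3.3, $|F_1|+\|v\|_\infty+\lambda\|\nabla v\|_\infty\leqslant C$.

Consider any sequence of data with $\lambda/\alpha\to0$, and any points $z_n\in B_{r+\ell}(x_1)$. The functions $\xi\mapsto v(z_n+\lambda\xi)$ are uniformly bounded and Lipschitz on balls of radius $\ell/\lambda\to\infty$. Along a subsequence, $z_n\to z_\infty$, $F_1\to F_\infty$, and these functions converge locally uniformly to a bounded Lipschitz solution of
$$
LV+f_0V=F_\infty1_{\mathbb H}\ \text{ in }\mathbb R^p,\qquad f_0=f(z_\infty).
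$$
Here $\mathbb H$, the limit of the rescaled balls, is $\mathbb R^p$, the empty set, or a half-space. By Lemma A.1, the solution is unique. In the first two cases it is $F_\infty/f_0$ and $0$, respectively.

If $\mathbb H=\{\xi\cdot\mathbf n<t_0\}$, split $F_\infty=F^\parallel+F^\perp$ into components parallel and orthogonal to the unit vector $\mathbf n$. Then
$$
f_0V(\xi)=\chi_2(\xi\cdot\mathbf n)F^\parallel+\chi_{1/2}(\xi\cdot\mathbf n)F^\perp,
$$
where $\chi_c$ is the bounded solution of $-c\chi''+f_0\chi=f_01_{(-\infty,t_0)}$. Since $0\leqslant\chi_c\leqslant1$, we have $|V|\leqslant|F_\infty|/f_0$ in all three cases. The sequence was arbitrary, so
$$
|v|\leqslant|F_1|/f+o(1)\ \text{ on }B_{r+\ell}(x_1),\qquad v=F_1/f+o(1)\ \text{ on }B_{r-\ell}(x_1).
$$
The second relation and the bound on $v$ give $A_r^1(v)=F_1A_r^1(1/f)+o(1)$. By (4.1), $F_1=\kappa e+o(1)$.

It remains to treat the shell $B^+\setminus B_{r+\ell}(x_1)$. For $\theta\equiv0$, the differential equation in (4.1) holds in a fixed neighborhood of $\overline B$. The same argument, with $\mathbb H=\emptyset$, gives $v_0=o(1)$ on the shell. By Lemma 3.3(3), $|v_\theta|\leqslant C_1s+o(1)\leqslant\kappa/f+o(1)$ there.

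Now $H_\theta=(1-\alpha)x\cdot e+\alpha(y_0+v)\cdot e$. Define
$$
\overline H(x)=(1-\alpha)\,x\cdot e+\alpha\big(y_0\cdot e+\kappa/f(x)\big).
$$
We have shown that $H_\theta\leqslant\overline H+o(\alpha)$ on $B^+$, and that $H_\theta=\overline H+o(\alpha)$ on $B_{r-\ell}(x_1)$. Since $f$ is continuous and $\ell=o(\alpha)$, the function $\overline H$ varies by $o(\alpha)$ over distances at most $5\ell$ in $B^+$.

Choose a ball $B_\lambda(z)\subset B_{r-\ell}(x_1)$ lying within distance $5\ell$ of a maximum point of $H_\theta$ in $B^+$. On this ball, $H_\theta\geqslant a-o(\alpha)$. Finally, the choice of $d_0$ and $d$ gives $\overline H\leqslant H_{\max}-3d_0$ on $B$, which proves the bound on $a$. $\square$

Lemma 4.1 says that the maximum of $H_\theta$ near the landmark is almost attained on a whole ball of radius $\lambda$. We will also use the following compactness property in the metrizable space $\mathcal X=\mathcal P(\overline\Omega\times\overline\Omega)\times C(\overline\Omega;\mathbb R^p)$.

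**Lemma 4.2.** *Fix $\alpha$ and $\beta$. If $\nu^n\to\nu$ narrowly and $(\pi_n,u_n)$ is a minimizer for $\nu^n$, then a subsequence converges in $\mathcal X$ to a minimizer for $\nu$.*

*Proof.* By Lemma 3.3, the fields $u_n=U[b_{\pi_n}]$ are bounded in $W^{1,\infty}$. Hence a subsequence converges in $\mathcal X$ to an admissible pair $(\pi,u)$, with $u_n\rightharpoonup u$ in $H^1$. For every $u'\in\mathcal U$, lower semicontinuity and (2.3) give
$$
\mathcal F(\pi,u)\leqslant\liminf_n\mathcal F(\pi_n,u_n)\leqslant\lim_n\mathcal J_{\nu^n}(u')=\mathcal J_\nu(u'),
$$
where the subscript indicates the target. $\square$

### 4.2. Nonuniqueness

**Theorem 4.3.** *Assume (A) and (B). There is $c_0>0$ such that, if $\beta\leqslant c_0\alpha^3$, then $\mathcal F$ has at least two minimizers for one of the targets $\nu_t$. It also has at least two minimizers for some target with a smooth positive density on $\overline\Omega$. In both cases, the minimizers differ in their transport maps and in their deformations.*

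*Proof.* Since $\lambda/\alpha=\sqrt{\beta/(2\alpha^3)}$, we may assume that $\lambda/\alpha$ is small. Let $\mathcal Z\subset\mathcal X$ be the set of all minimizers for all the targets $\nu_t$. By Lemma 4.2, it is compact. Its elements have the form $(\pi_\theta,u_\theta)$, and convergence in $\mathcal Z$ implies weak* convergence of $\theta$ in $L^\infty$. Hence
$$
\mathcal Z_0=\{(\pi_\theta,u_\theta)\in\mathcal Z:\theta=0\text{ a.e. on }B^+\}
$$
is closed. We claim that $\mathcal Z_1=\mathcal Z\setminus\mathcal Z_0$ is closed too. Suppose instead that elements of $\mathcal Z_1$, with fractions $\theta_n$, converge to an element of $\mathcal Z_0$ with fraction $\theta$. Put $H=H_\theta$ and $a=\max_{B^+}H$.

*Step 1: the threshold level.* The plan $\pi_{\theta_n}$ is optimal for $u_{\theta_n}$, so $\theta_n$ maximizes $\int H_{\theta_n}\theta'\,{\rm d}\mu$ among fractions $\theta'$ of the same mass. Thus, for some level $a_n$, we have $\theta_n=1$ a.e. on $\{H_{\theta_n}>a_n\}$ and $\theta_n=0$ a.e. on $\{H_{\theta_n}<a_n\}$. Since $\theta_n$ does not vanish a.e. on $B^+$, we have $a_n\leqslant\max_{B^+}H_{\theta_n}$. As $H_{\theta_n}\to H$ uniformly, it follows that
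$$
\theta=1\quad\text{a.e. on }\{H>a\}.\tag{4.2}
$$

*Step 2: mass just above this level.* Let
$$
N_0=\{x\in\Omega:a<H<a+\alpha\sqrt\lambda\},\qquad\chi=\min\Big\{1,\frac{(H-a)_+}{\alpha\sqrt\lambda}\Big\}.
$$
The function $\chi$ vanishes on $B$. On $\partial\Omega$ we have $H=x\cdot e$. By Lemma 4.1, $\chi=1$ on the fixed boundary patch $\{x\in\partial\Omega:x\cdot e>H_{\max}-d_0\}$. By Lemma 3.3, $\|\nabla H\|_\infty\leqslant C\alpha/\lambda$. The trace and Poincaré inequalities in $W^{1,1}(\Omega)$ now give
$$
c\leqslant\|\nabla\chi\|_1\leqslant C\lambda^{-3/2}|N_0| .
$$
Hence $\mu(N_0)\geqslant c\lambda^{3/2}$.

*Step 3: moving mass into the window.* Fix a nonzero $\zeta\in C_c^\infty(B_1(0))$ with $\int\zeta=0$. With the ball $B_\lambda(z)$ of Lemma 4.1 and $\tau>0$, let
$$
\phi(x)=\tau\,\zeta\Big(\frac{x-z}\lambda\Big)e,\qquad P=\{\phi\cdot e>0\}.
$$
Then $A_r^i(\phi)=0$ for all $i$, and $\|\phi\|_\lambda^2\leqslant C\tau^2\lambda^p$. Since $\mu(P)\leqslant C\lambda^p$ and $p\geqslant2$, Step 2 provides a set $N\subset N_0$ with $\mu(N)=\mu(P)$. This set is disjoint from $B^+$.

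By (4.2), $\theta'=\theta+1_P-1_N$ is an admissible fraction with the same mass as $\theta$. We have $H\leqslant a+\alpha\sqrt\lambda$ on $N$ and $H\geqslant a-o(\alpha)$ on $P$. Thus (2.5) gives
$$
\begin{aligned}
\mathcal F(\pi_{\theta'},u_\theta+\phi)-\mathcal F(\pi_\theta,u_\theta)
&=2s\Big(\int_NH\,{\rm d}\mu-\int_PH\,{\rm d}\mu\Big)-2\alpha s\int_P\phi\cdot e\,{\rm d}\mu+\alpha\|\phi\|_\lambda^2\\
&\leqslant\alpha\lambda^p\big(o(1)-c\tau+C\tau^2\big).
\end{aligned}
$$
Take $\tau=c/(2C)$. The right side is negative once $\lambda/\alpha$ is below a constant, and this fixes $c_0$. We have contradicted minimality, so $\mathcal Z_1$ is closed.

*Step 4: connectedness.* The sets $\mathcal Z_0$ and $\mathcal Z_1$ are compact and disjoint, so they have disjoint open neighborhoods $O_0$ and $O_1$ in $\mathcal X$. The minimizer for $\nu_0$ lies in $\mathcal Z_0$, and the minimizer for $\nu_1$ lies in $\mathcal Z_1$.

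For $\epsilon>0$, obtain $\nu_t^\epsilon$ from $\nu_t$ by replacing each Dirac mass with a Gaussian of variance $\epsilon$, restricted to $\Omega$ and normalized. Set $\nu_t^0=\nu_t$. By Lemma 4.2, for every sufficiently small $\epsilon\geqslant0$, all minimizers for all the $\nu_t^\epsilon$ lie in $O_0\cup O_1$. Moreover, those for $t=0$ lie in $O_0$, and those for $t=1$ lie in $O_1$.

Fix such an $\epsilon$. Let $I_j$ be the set of $t$ for which $\nu_t^\epsilon$ has a minimizer in $O_j$. The sets $I_0$ and $I_1$ are nonempty and cover $[0,1]$. They are closed by Lemma 4.2, because a limit of points of $O_j$ cannot lie in $O_{1-j}$. Hence they intersect, and at a common point there are two minimizers. Taking $\epsilon=0$ and $\epsilon>0$ gives the two assertions.

Finally, the plan of a minimizer determines its deformation through $U$, and the deformation determines the plan by Theorem 2.2. Distinct minimizers therefore differ in both. $\square$

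The nonuniqueness in Theorem 4.3 does not come from a symmetry of the data. As the second atom gains mass, it must eventually draw mass from the landmark window. Steps 1–3 show that it cannot begin to do so continuously.

## 5. Conclusions

This paper established a Brenier theorem for quadratic coupled OT. For every bounded source density, minimizing plans are induced by maps. Under (A) and (B), uniqueness for all targets holds when $\beta\geqslant C_0\alpha^3$ and fails when $\beta\leqslant c_0\alpha^3$. In the first regime, alternating minimization converges to the global minimizer at a linear rate.

The threshold is determined only up to constants. Its proof uses a smooth clamped boundary and a positive lower bound on the source density, so it does not cover the square domain and shape masks used in the experiments of [12]. Finding the threshold for densities that vanish on part of the domain remains open, as does extending Theorem 2.2 to nonquadratic costs.

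## Appendix A. Proof of Lemma 3.3

We use the $L^q$ estimates for the Dirichlet problem of a strongly elliptic system [1]. Let $O$ be a smooth bounded domain, $v\in H_0^1(O)$, $2\leqslant q<\infty$, and $R'<R$. Whenever the right side is finite,
$$
\|v\|_{W^{2,q}(O\cap B_{R'}(z))}\leqslant C\big(\|Lv\|_{L^q(O\cap B_R(z))}+\|v\|_{L^q(O\cap B_R(z))}\big).\tag{A.1}
$$
The constant is uniform in $z$ and over the dilates $O=\lambda^{-1}\Omega$ with $\lambda\leqslant1$, because their boundaries are uniformly smooth. The next lemma follows from (A.1) by Agmon's method of exponential weights.

**Lemma A.1.** *If $v\in H_0^1(\Omega;\mathbb R^p)$ solves $\lambda^2Lv+fv=g\in L^\infty$, then $v\in C^1(\overline\Omega)$ and*
$$
\|v\|_\infty+\min\{\lambda,1\}\|\nabla v\|_\infty\leqslant\frac{C\|g\|_\infty}{1+\lambda^2}.
$$
*For a constant $f_0>0$, the only bounded Lipschitz solution of $LV+f_0V=0$ in $\mathbb R^p$ is $V=0$.*

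*Proof.* For $\lambda\leqslant1$, rescale to the equation $Lv+fv=g$ on $\lambda^{-1}\Omega$. Fix $z$, and let $\omega(x)=\exp(-\frac12\sqrt{f_-}\,|x-z|)$. Then
$$
\mathfrak a(v,\omega^2v)=\mathfrak a(\omega v,\omega v)-\int\big[|\operatorname{sym}(v\otimes\nabla\omega)|^2+(v\cdot\nabla\omega)^2\big]{\rm d}x\geqslant-\frac{f_-}2\|\omega v\|_2^2 .
$$
Testing the equation with $\omega^2v$ gives $\|\omega v\|_2\leqslant(2/f_-)\|\omega g\|_2\leqslant C\|g\|_\infty$. In particular, $\|v\|_{L^2(B_2(z))}\leqslant C\|g\|_\infty$.

Finitely many applications of (A.1) and Sobolev embedding now bound $v$ in $W^{2,q}$ on $B_1(z)\cap\lambda^{-1}\Omega$ for some $q>p$, and hence in $C^1$. Scaling back proves the estimate. The same weighted test on $\mathbb R^p$, with $f_0$ in place of $f_-$, proves the last assertion.

For $\lambda\geqslant1$, the energy estimate gives $\|v\|_{H^1}\leqslant C\lambda^{-2}\|g\|_\infty$. We then apply (A.1) repeatedly to $Lv=\lambda^{-2}(g-fv)$ on $\Omega$. $\square$

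*Proof of Lemma 3.3.* The landmark averages have the same finite-dimensional range on $C_c^\infty(\Omega)$ as on $\mathcal U$. Hence some fixed $\bar u\in C_c^\infty(\Omega)$ minimizes $\Lambda$ on $\mathcal U$. Comparing $u$ with $\bar u$ in (3.1), and using $|b-{\rm Id}|\leqslant D$, gives $\|u\|_\lambda^2\leqslant C(1+\lambda^2)$. By (A) and Poincaré's inequality, $\|u\|_\lambda^2\geqslant c(1+\lambda^2)\|u\|_2^2$. Thus $\|u\|_2\leqslant C$.

For $\zeta\in C_c^\infty(\Omega;\mathbb R^p)$, equation (2.4) gives
$$
\int F\cdot\zeta=\lambda^2\int u\cdot L\zeta+\int f(u+{\rm Id}-b)\cdot\zeta .
$$
Finitely many such test functions determine the elements of $\mathcal V$. Hence $\|F\|_\infty\leqslant C(1+\lambda^2)$, and Lemma A.1 proves part 1.

Comparing $u$ with $0$ in (3.1) gives $\Lambda(u)\leqslant\Lambda(0)+D^2$. By (2.6), $\|F\|_\infty\leqslant C/\alpha$. If $\beta\geqslant2$, then $\lambda\geqslant1$, and Lemma A.1 gives $\|\nabla u\|_\infty\leqslant C/(\alpha\lambda^2)=2C/\beta$. This proves part 2.

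Finally, $v=U[b]-U[b']$ solves $\lambda^2Lv+fv=f(b-b')+F-F'$ with $F-F'\in\mathcal V$. By (3.5), $\|v\|_2\leqslant C\|b-b'\|_\infty$. For $\lambda\leqslant1$, testing as above gives $\|F-F'\|_\infty\leqslant C\|b-b'\|_\infty$. Lemma A.1 then proves part 3. $\square$
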